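# Anchor-Free Threshold Calibration for Unconditional Selection-Conditioned Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that may abstain should keep the error rate of its accepted answers below a target. Recent finite-sample guarantees for this marginal selection-conditioned error rate (SCER) rely on a safe anchor threshold. If the anchor is certified from data, the guarantee holds only outside a failure event, and averaging over that event leaves a slack inversely proportional to retention. We remove this slack without knowing the anchor or its margin. Our rule, Anchor-Free Linear Expectation Control (AF-LEC), meets the SCER target unconditionally from $n$ i.i.d. observations whenever some threshold has linear-risk margin of order $\log n/n$. This is far below the $n^{-1/2}$ accuracy to which margins can be estimated. Above a chosen constant margin, its retention is within $O(n^{-1/2})$ of the best randomized threshold. We prove that the order $\log n/n$ is optimal among all nontrivial threshold rules. We also determine the trade-off between validity and retention up to a logarithm, and show that under exchangeability alone the critical margin has order $n^{-1/2}$.

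## 1 Introduction

Large language models can give fluent answers that are wrong. Selective prediction limits the harm by returning an answer only when an uncertainty score falls below a threshold (El-Yaniv and Wiener, 2010). The threshold must be fitted so that accepted answers are wrong at a rate of at most $\alpha$.

We study the marginal *selection-conditioned error rate* (SCER), which averages over both fitting and testing. Linear Expectation Constraints (LEC; Wang et al., 2026a) express the target as a sign condition on an expected non-monotonic loss. SC-LEC (Wang et al., 2026b, Theorems 3 and 4) meets this condition when it is given a safe anchor and a valid margin. When these are certified from data, its Theorem 5 holds with probability $1-\delta$ over certification. For the whole procedure, the bound is then only

$$\operatorname{SCER}\le\alpha+\frac{(1-\alpha)\delta}{r},\tag{1}$$

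where $r$ is the retention. This is vacuous for $r\le\delta$, and the same paper shows that abstaining after a failed certificate does not restore the target.

Some assumption is needed, since no rule with positive retention meets the target when every threshold is unsafe. We ask whether the mere *existence* of a safe threshold suffices, and how large its margin must be. A natural guess is $n^{-1/2}$, the scale at which risks can be estimated. The answer is $\log n/n$.

Our rule, **AF-LEC**, uses a randomized certificate whose pass probability varies exponentially with the population risk. Near the boundary it rarely passes. However, correct passes outweigh false ones, which creates a small negative expected risk. This reserve pays for the failures of an ordinary high-confidence calibration.

We make three contributions. First, AF-LEC keeps a $1-\delta$ certificate on every i.i.d. law, removes the slack in (1) above an explicit margin, and approaches oracle retention (Theorem 2). The same reserve can be added to SC-LEC (Corollary 1). Second, lower bounds for all threshold rules identify the critical order $\log n/n$ (Theorem 3 and Corollary 2). Third, exchangeability alone cannot support margins below order $n^{-1/2}$ (Theorem 4).

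## 2 Related Work

**Anchored and Non-Monotonic Calibration.** The closest work is SC-LEC and its revision, predictable prefix expansion (Wang et al., 2026b,c). The revision expands further from a valid anchor and needs only exchangeability for that step. It retains the slack (1), and reports in its Theorem 4 that uniform unconditional control can force abstention. We quantify when this obstruction disappears. Angelopoulos (2026) and Prinster et al. (2026) bound non-monotonic risk through stability. Aldirawi et al. (2026) obtain exact control on an $L$-point grid whose designated endpoint has margin of order $\sqrt{\log L/n}$. Learn then Test gives high-probability guarantees (Angelopoulos et al., 2025).

**Error Rates Conditioned on Rare Decisions.** Benjamini and Hochberg (1995) noted that ratio criteria of this kind cannot be controlled under a global null. It is also known that rarer decisions can have smaller conditional error, both for the positive false discovery rate (Chi, 2007) and for tests with an inconclusive outcome (Ji and Regula, 2025). We use this effect uniformly over arbitrary risk curves with an unknown safe threshold.

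**Tools.** Our certificate applies the randomized Markov test of Ramdas and Manole (2023) to a betting statistic (Waudby-Smith and Ramdas, 2024). Its analysis resembles that of exponential weights. The final calibration is a standard tightened linear program over randomized rules (cf. Cotter et al., 2019). Reduction to order-based rules by Ramsey's theorem follows Moran et al. (1985) and Alon et al. (2019).

## 3 Method

We construct the reserve, use it to obtain unconditional control, and then show how much margin is necessary.

### 3.1 Problem Setup and Population Margin

An observation $W=(U,E)$ consists of a real score and an error indicator $E\in\{0,1\}$. Scores have a continuous distribution, which independent tie-breaking keys can ensure. Except in Theorem 4, $W_1,\dots,W_{n+1}$ are i.i.d. with law $P$. The first $n$ observations comprise all fitting data. For $\alpha\in(0,1)$, put

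$$g(W;\lambda)=(E-\alpha)\mathbf 1\{U\le\lambda\},\qquad R(\lambda)=\mathbb E\,g(W;\lambda),\qquad F(\lambda)=\Pr(U\le\lambda).$$

A *threshold rule* $A$ is a possibly randomized map from $W_{1:n}$ to $\widehat\lambda\in[-\infty,\infty]$, where $\bot=-\infty$ means abstention. Its linear risk and retention are

$$\mathcal R(A)=\mathbb E\,g(W_{n+1};\widehat\lambda),\qquad r(A)=\Pr(U_{n+1}\le\widehat\lambda).$$

Both average over **all** data and randomization. If $r(A)>0$, then

$$\operatorname{SCER}(A)=\Pr(E_{n+1}=1\mid U_{n+1}\le\widehat\lambda)=\alpha+\mathcal R(A)/r(A).$$

The *population margin* is

$$\eta(P)=-\inf_\lambda R(\lambda)\in[0,\alpha].$$

Thus $\eta(P)\ge\eta$ says that the anchor condition of SC-LEC holds at some unspecified threshold. A rule is **$\eta$-valid** if $\mathcal R(A)\le0$ for every $P$ with $\eta(P)\ge\eta$.

Extend $R$ and $F$ linearly to distributions $\nu$ over thresholds, and define

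$$r^\star(P)=\sup\{F(\nu):R(\nu)\le0\}.$$

No threshold rule that meets the target under $P$ retains more, because the law of its output is a feasible $\nu$.

### 3.2 Reserve from Randomized Certification

Split the fitting data into four independent samples $D_{\rm sel},D_{\rm cert},D_{\rm gate},D_{\rm cal}$ of size $m=\lfloor n/4\rfloor$. Hats denote empirical averages on the indicated sample. Fix an integer $1\le K\le m/16$ and set

$$\theta=\sqrt{\frac Km},\qquad \varepsilon=\frac{e^{-K/4}}{4K},\qquad v_K=\frac{\varepsilon}{\sqrt{mK}},\qquad \eta_K=\frac{18+\log_2K}{\sqrt{mK}}.\tag{2}$$

The *reserve rule* $B_K$ has two steps.

1. List $\bot$ followed by the sorted scores of $D_{\rm sel}$. Divide the list into $K$ nonempty consecutive blocks of length at most $\lceil(m+1)/K\rceil$. Let $\lambda_j$ be the first minimizer of $\widehat R_{\rm sel}$ in block $j$.
2. Draw $j$ uniformly. Return $\lambda_j$ with probability $\min\{1,\varepsilon M(\lambda_j)\}$ and abstain otherwise, where
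$$M(\lambda)=\prod_{W\in D_{\rm cert}}\bigl(1-\theta g(W;\lambda)\bigr).$$

**Theorem 1 (Anchor-free reserve).** *For every $P$, we have $\mathcal R(B_K)\le v_K/e$, and $B_K$ returns a threshold with $R(\lambda)>0$ with probability at most $\varepsilon$. If $\eta(P)\ge\eta_K$, then*

$$\mathcal R(B_K)\le-v_K.$$

The identity $\mathbb E M(\lambda)=(1-\theta R(\lambda))^m$ explains the gain. The expected statistic responds to risk differences of size $1/\sqrt{mK}$, although a single sample resolves only $1/\sqrt m$. Appendix A.2 gives the proof.

**Corollary 1 (Removing the certification slack).** *Suppose $\mathcal R(A)\le\delta$ for every $P$. Run $B_K$ with probability $\delta/(\delta+v_K)$ and $A$ otherwise. The resulting rule is $\eta_K$-valid and has retention at least $(1-\delta/v_K)\,r(A)$.*

This applies to SC-LEC and to predictable prefix expansion with anchors certified at level $\delta$. Both have linear risk at most $(1-\alpha)\delta$.

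### 3.3 Unconditional SCER Control

Let $\tau=(5+\sqrt K)/\sqrt m$. AF-LEC, denoted $A_K$, opens a gate when $\min_\lambda\widehat R_{\rm gate}(\lambda)\le-3\tau$. If the gate stays closed, it runs $B_K$. If the gate opens, it draws its threshold from a solution of

$$\max_\nu\ \widehat F_{\rm cal}(\nu)\quad\text{subject to}\quad\widehat R_{\rm cal}(\nu)\le-5/\sqrt m.\tag{3}$$

Here $\nu$ is supported on $\bot$ and the scores of $D_{\rm cal}$. The rule abstains if (3) is infeasible. Its only parameters are $\alpha$ and $K$.

Let $H$ consist of $D_{\rm sel},D_{\rm cert},D_{\rm gate}$ and the randomization of $B_K$. Write $\mathcal R(H)$ for the linear risk conditional on $H$.

**Theorem 2 (Anchor-free SCER control).** *For every $P$ and every integer $1\le K\le m/16$, the following hold.*

*(i) $\Pr\{\mathcal R(H)\le0\}\ge1-e^{-K/4}$, and $\mathcal R(A_K)\le v_K$.*

*(ii) If $\eta(P)\ge\eta_K$, then $r(A_K)>0$ and, unconditionally,*

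$$\operatorname{SCER}(A_K)\le\alpha.$$

*(iii) If $\eta(P)\ge4\tau$, then*

$$r(A_K)\ge\left(1-\frac{33}{\eta(P)\sqrt m}\right)r^\star(P).$$

With $K=\lceil4\log(1/\delta)\rceil$, part (i) is the confidence statement in Theorem 5 of SC-LEC. Part (ii) has neither an exceptional event nor a slack. Appendix A.3 proves all three parts.

Taking $K$ to be a small constant multiple of $m$ gives $\eta_K=O(\log n/n)$. Alternatively, take $K=\lceil m/\omega_n^2\rceil$ with $\omega_n\to\infty$ arbitrarily slowly. Control then holds above a margin of $O(\omega_n\log n/n)$. Every fixed law with positive margin also has retention $r^\star(P)-O(n^{-1/2})$.

### 3.4 Necessary Margins

Call a rule *nontrivial* if the infimum of its retention over error-free i.i.d. laws is positive. Let $\kappa=\frac12\min\{\alpha,1-\alpha\}$. Let $P_\Delta$ have uniform scores on $[0,1]$ and independent errors of probability $\alpha-\Delta$.

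**Theorem 3 (Margin lower bounds).**

*(i) For all sufficiently large $n$, no nontrivial threshold rule is $\eta$-valid with*

$$\eta\le\frac{\kappa\log n}{30n}.$$

*(ii) For all $n\ge1$, $\eta>0$ and $0\le\Delta\le\alpha$, the retention of an $\eta$-valid threshold rule under $P_\Delta$ satisfies*

$$r(A)^2\le12\exp\left\{\frac{n\Delta^2}{\alpha(1-\alpha)}-\frac{\kappa^2}{12800\,n\eta^2}\right\}.$$

Part (i) hides a narrow safe region at one of about $n/\log n$ locations. Part (ii) needs only two locations. Taking $\Delta=\eta\ll n^{-1/2}$ shows that very low retention on some small-margin laws is unavoidable. The proofs are in Appendices A.4 and A.5.

To combine the bounds, consider rules that retain at least $r^\star(P)/2$ whenever $\eta(P)\ge\Delta$. Let $\eta^\star(n,\Delta)$ be the infimum of the $\eta$ for which one such threshold rule is $\eta$-valid.

**Corollary 2 (Critical margin).** *There are constants $c_\alpha,C>0$ such that, for all sufficiently large $n$ and $66/\sqrt m\le\Delta\le\alpha$,*

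$$c_\alpha\left(\frac{\log n}{n}+\frac1{n\Delta}\right)\le\eta^\star(n,\Delta)\le C\,\frac{\log(n\Delta^2)}{n\Delta}.$$

*In particular, $\eta^\star(n,\Delta)=\Theta(\log n/n)$ for every fixed $\Delta\in(0,\alpha]$.*

The bounds also match when $\Delta$ has order $n^{-1/2}$. Between these regimes, they differ by a factor of at most order $\log(n\Delta^2)$.

For an exchangeable law with distinct scores, define the margin from the distribution of one observation.

**Theorem 4 (Critical margin under exchangeability).** *Some nontrivial threshold rule has nonpositive linear risk on every exchangeable law with margin at least $4/\sqrt{\lfloor(n+1)/2\rfloor}$. For all sufficiently large $n$, no nontrivial threshold rule achieves this at margin $\frac13\sqrt{\alpha(1-\alpha)/n}$.*

Hence a leave-one-out argument that uses only exchangeability cannot reach the margin of Theorem 2. Appendix A.6 gives the proof.

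### 3.5 Implementation

The candidates and the gate are computed from sorted prefix sums, and $M$ can be evaluated on the logarithmic scale. Program (3), when feasible, has a solution on at most two thresholds. It can be read from the lower convex hull of the empirical retention–risk points. The total cost is $O(n\log n)$.

## 4 Comparison of Guarantees

The comparison is analytical, and we report no experiments.

| Method | Safe threshold supplied | Unconditional SCER bound |
|---|---|---|
| SC-LEC or prefix, known anchor | Yes, with its margin | $\alpha$ |
| SC-LEC or prefix, certified anchor | No | $\alpha+(1-\alpha)\delta/r$ |
| Aldirawi et al. (2026) | Yes, with margin of order $\sqrt{\log L/n}$ | $\alpha$ |
| AF-LEC, $K\asymp n$ | No | $\alpha$ above margin $O(\log n/n)$ |
| Any nontrivial threshold rule | No | Exceeds $\alpha$ on some law with margin $\kappa\log n/(30n)$ |

Anchored methods remain preferable when a valid anchor is known, since they need no lower limit on its margin. Our constants are not optimized. Theorem 2(iii) requires a margin of at least $24/\sqrt m$, so we claim no retention gain for samples of a few thousand observations.

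## 5 Conclusion

Under i.i.d. sampling, unconditional SCER control requires neither the location of a safe threshold nor the ability to detect one reliably. A margin of order $\log n/n$ somewhere on the risk curve suffices, and no smaller order does. The same rule approaches oracle retention when the margin is larger. The logarithmic gap for intermediate $\Delta$ in Corollary 2 remains open.

## References

- T. Aldirawi, Y. Li, and W. Guo. 2026. Conformal risk control under non-monotone losses: Theory and finite-sample guarantees. arXiv:2604.01502.
- N. Alon, R. Livni, M. Malliaris, and S. Moran. 2019. Private PAC learning implies finite Littlestone dimension. *STOC*.
- A. N. Angelopoulos. 2026. Conformal risk control for non-monotonic losses. arXiv:2602.20151.
- A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan, and L. Lei. 2025. Learn then test: Calibrating predictive algorithms to achieve risk control. *Annals of Applied Statistics*.
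- Y. Benjamini and Y. Hochberg. 1995. Controlling the false discovery rate. *JRSS B*.
- Z. Chi. 2007. Sample size and positive false discovery rate control for multiple testing. arXiv:math/0703229.
- A. Cotter, H. Jiang, and K. Sridharan. 2019. Two-player games for efficient non-convex constrained optimization. *ALT*.
- R. El-Yaniv and Y. Wiener. 2010. On the foundations of noise-free selective classification. *JMLR*.
- K. Ji and B. Regula. 2025. Beyond Hoeffding and Chernoff: Trading conclusiveness for advantages in quantum hypothesis testing. arXiv:2510.07601.
- S. Moran, M. Snir, and U. Manber. 1985. Applications of Ramsey's theorem to decision tree complexity. *JACM*.
- D. Prinster et al. 2026. Conformal policy control. arXiv:2603.02196.
- A. Ramdas and T. Manole. 2023. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.
- Z. Wang et al. 2026a. Linear Expectation Constraints (LEC). As cited in Wang et al. (2026b).
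- Z. Wang et al. 2026b. Stability-compensated threshold calibration for selection-conditioned risk control in large language models. arXiv:2611.21384.
- Z. Wang et al. 2026c. Predictable prefix expansion under non-monotonic loss for selective prediction in large language models. Revision of arXiv:2611.21384.
- I. Waudby-Smith and A. Ramdas. 2024. Estimating means of bounded random variables by betting. *JRSS B*.

## A Proofs

Our rules depend on scores only through their order. In Sections A.1–A.3, we therefore replace $U$ by $F(U)$ and identify $\bot$ with $0$. The function $R$ is then continuous on $[0,1]$ and attains $-\eta(P)$ at some $t_0$. Write $\beta=m\theta=\sqrt{mK}$.

### A.1 Deviations and Candidate Quality

**Lemma 1 (Nested deviations).** *Let $|f|\le1$, and let $(I_t)$ be nested score intervals whose union has probability at most $w$. Put $f_t(W)=f(W)\mathbf 1\{U\in I_t\}$. For the empirical means $\widehat f_t,\widehat f'_t$ on two halves of $2m$ exchangeable observations,*

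$$\mathbb E\sup_t|\widehat f_t-\widehat f'_t|^2\le16w/m.$$

*For i.i.d. observations, the same bound holds with $\mathbb Ef_t$ in place of $\widehat f'_t$.*

*Proof.* Swapping paired observations by independent fair coins preserves their joint law. The $L^2$ norm of the supremum is therefore at most twice that of $\sup_t|m^{-1}\sum_i\sigma_if_t(W_i)|$, where the $\sigma_i$ are independent fair signs. Given the data, nestedness makes these sums partial sums of one martingale. Its terminal variance is at most $m^{-2}$ times the number of observations in the union. Doob's $L^2$ inequality bounds the last norm by $2\sqrt{w/m}$. The i.i.d. statement follows by conditional Jensen. ∎

For $\xi=\sup_\lambda|\widehat R(\lambda)-R(\lambda)|$ and $\xi'=\sup_\lambda|\widehat F(\lambda)-F(\lambda)|$, it follows that

$$\mathbb E\xi\le4/\sqrt m,\qquad \mathbb E\xi'\le4/\sqrt m.\tag{4}$$

Changing one observation changes $\xi$ by at most $1/m$. McDiarmid's inequality gives

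$$\Pr(\xi\ge\tau)\le e^{-2(1+\sqrt K)^2}\le\gamma:=e^{-2K-6}.\tag{5}$$

**Lemma 2 (Candidate quality).** *With probability at least $1/2$,*

$$\min_jR(\lambda_j)\le-\eta(P)+16/\beta.$$

*Proof.* Let $k_0$ count the selection scores at most $t_0$. Index the list in step 1 from $0$, and let $t$ be the candidate from the block containing index $k_0$. Then $\widehat R_{\rm sel}(t)\le\widehat R_{\rm sel}(t_0)$, so

$$R(t)-R(t_0)\le\bigl|(\widehat R_{\rm sel}-R)(t)-(\widehat R_{\rm sel}-R)(t_0)\bigr|.\tag{6}$$

The index of $t$ differs from $k_0$ by at most $h=m/K\ge16$.

Put $w=2/K$. If $t>t_0+w$, then $(t_0,t_0+w]$ lies in $[0,1]$ and contains at most $h$ selection scores. Its count has mean $2h$ and variance at most $2h$. By Chebyshev's inequality, this has probability at most $2/h\le1/8$. The same bound holds for $t<t_0-w$.

On each side of $t_0$, take the supremum of the right side of (6) over $t$ within distance $w$. By Lemma 1, its second moment is at most $32/\beta^2$. It therefore exceeds $16/\beta$ with probability at most $1/8$. A union bound over the four events finishes the proof. ∎

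### A.2 Anchor-Free Reserve

*Proof of Theorem 1.* For fixed $\lambda$, let $\phi(\lambda)=\mathbb E\min\{1,\varepsilon M(\lambda)\}$. Independence of the samples gives

$$\mathcal R(B_K)=\frac1K\,\mathbb E\sum_{j=1}^KR(\lambda_j)\phi(\lambda_j).\tag{7}$$

Since $\theta\le1/4$, the statistic $M(\lambda)$ is positive. Its mean is $\mu=(1-\theta R(\lambda))^m$.

**Unsafe candidates.** If $R(\lambda)>0$, then $\phi(\lambda)\le\varepsilon e^{-\beta R(\lambda)}\le\varepsilon$. Using $xe^{-\beta x}\le1/(e\beta)$, we obtain

$$R(\lambda)\phi(\lambda)\le v_K/e.\tag{8}$$

This also holds when $R(\lambda)\le0$. The first two claims follow.

**Safe candidates.** Suppose $R(\lambda)\le-\log_2(4K)/\beta$. The inequality $1+x\ge2^x$ on $[0,1]$ gives $\mu\ge4K$. The loss has variance at most $1/4$, and $1-\theta R(\lambda)\ge1$. Hence

$$\mathbb EM(\lambda)^2\le\bigl((1-\theta R(\lambda))^2+\theta^2/4\bigr)^m\le\mu^2e^{K/4}.$$

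For $X=\varepsilon M(\lambda)$, Cauchy–Schwarz yields

$$\phi(\lambda)\ge\mathbb E\frac X{1+X}\ge\frac{(\mathbb EX)^2}{\mathbb EX+\mathbb EX^2}\ge\frac{\varepsilon\mu}{1+\varepsilon\mu e^{K/4}}\ge2K\varepsilon.$$

The last step uses monotonicity in $\mu$ and $4K\varepsilon e^{K/4}=1$. Because $\log_2(4K)\ge2$,

$$R(\lambda)\phi(\lambda)\le-4Kv_K.\tag{9}$$

If $\eta(P)\ge\eta_K$, Lemma 2 supplies such a candidate with probability at least $1/2$. Apply (9) to that candidate and (8) to every other term of (7). This gives $\mathcal R(B_K)\le v_K/e-2v_K\le-v_K$. ∎

*Proof of Corollary 1.* Put $\omega=\delta/(\delta+v_K)$. When $\eta(P)\ge\eta_K$, the mixture has risk at most $(1-\omega)\delta-\omega v_K=0$. Its retention is at least $(1-\omega)r(A)$, and $\omega\le\delta/v_K$. ∎

### A.3 Unconditional Control and Retention

*Proof of Theorem 2.* Let $G$ be the rule that always uses (3), and let $\pi$ be the probability that the gate opens. Write $\eta=\eta(P)$. Independence of $D_{\rm gate}$ gives

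$$\mathcal R(A_K)=\pi\,\mathcal R(G)+(1-\pi)\,\mathcal R(B_K).\tag{10}$$

Rounding a threshold down to a calibration score or to $\bot$ changes neither empirical quantity in (3). We may therefore compare a solution $\widehat\nu$ with any distribution over thresholds.

**Final calibration.** If (3) is feasible, then $R(\widehat\nu)\le\xi-5/\sqrt m$. By (4),

$$\mathcal R(G)\le\frac{4-5\Pr\{(3)\text{ is feasible}\}}{\sqrt m}.\tag{11}$$

If $\eta\ge2\tau$, then $t_0$ is feasible whenever $\xi<\tau$. Equations (5) and (11) then give $\mathcal R(G)<0$.

If $\eta<2\tau$, opening the gate requires a deviation larger than $\tau$, so $\pi\le\gamma$. Hence

$$\pi\,\mathcal R(G)\le4\gamma/\sqrt m\le v_K/2.\tag{12}$$

The last inequality is equivalent to $32K^{3/2}\le e^{7K/4+6}$, which holds for $K\ge1$.

**Part (i).** There are two ways to have $\mathcal R(H)>0$. Either the gate opens although $\eta<2\tau$, or $B_K$ returns an unsafe threshold. Their total probability is at most $\gamma+\varepsilon\le e^{-K/4}$. Theorem 1 and the two cases above also give $\mathcal R(A_K)\le v_K/2+v_K/e\le v_K$.

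**Part (ii).** If $\eta\ge2\tau$, both risks in (10) are negative. Otherwise, (12) and Theorem 1 give

$$\mathcal R(A_K)\le v_K/2-(1-\gamma)v_K<0.$$

Negative linear risk implies positive retention and the SCER bound.

**Part (iii).** Fix $\nu$ with $R(\nu)\le0$, and put $s=(\xi+5/\sqrt m)/\eta$, with deviations computed on $D_{\rm cal}$. If $s\le1$, mix $\nu$ with a point mass at $t_0$ using weights $1-s$ and $s$. This mixture has empirical risk at most $-s\eta+\xi=-5/\sqrt m$. Optimality in (3) gives

$$F(\widehat\nu)\ge(1-s)F(\nu)-2\xi'.$$

If $s>1$, the right side is nonpositive, so it still bounds the retention from below. Take expectations and then the supremum over $\nu$. Since $r^\star\ge F(t_0)\ge\eta$,

$$r(G)\ge\left(1-\frac9{\eta\sqrt m}\right)r^\star-\frac8{\sqrt m}\ge\left(1-\frac{17}{\eta\sqrt m}\right)r^\star.$$

For $\eta\ge4\tau$, a closed gate requires a deviation larger than $\eta/4$. By Markov's inequality, $\pi\ge1-16/(\eta\sqrt m)$. Both lower bounds are positive because $\eta\sqrt m\ge24$. The claim follows from $r(A_K)\ge\pi\,r(G)$. ∎

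### A.4 Reduction to Ranks

A *rank rule* reads only the word $x\in\{0,1\}^n$ of fitting labels in increasing score order. It draws $k\in\{0,\dots,n+1\}$ from a distribution $q(\cdot\mid x)$ and accepts the test point if fewer than $k$ fitting scores lie below it. For scores in $[0,1)$, its threshold is $U_{(k)}$, with $U_{(0)}=0$ and $U_{(n+1)}=1$.

A *step law* is an exchangeable law of $W_{1:n+1}$ with scores in $[0,1)$ and a joint density of the following form. The density depends only on the labels, the order of the scores, and the pieces of some finite interval partition that contain them. An i.i.d. law with uniform scores and piecewise constant error probability is a step law.

**Lemma 3 (Rank reduction).** *For every threshold rule $A$, there is a rank rule $A^\circ$ with the following property. Given a step law and $\zeta>0$, some strictly increasing recoding of the scores brings the risk and retention of $A$ within $\zeta$ of those of $A^\circ$.*

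*Proof.* Shuffling the input makes $A$ symmetric without changing its performance on exchangeable laws. Take integers $a_0<\dots<a_n$ and draw one score uniformly from each $[a_i,a_i+1)$, independently. Use score $j$ as the test score, and label the others by $x$ in increasing order. Let $s_{\mathbf a}(x,j)$ be the probability that $A$ accepts.

The vectors $s_{\mathbf a}$ lie in a fixed finite-dimensional unit cube. For each integer $l\ge1$, partition the cube into boxes of side $1/l$. The infinite Ramsey theorem states that any finite coloring of the $(n+1)$-subsets of $\mathbb N$ is constant on the $(n+1)$-subsets of some infinite set. Hence there is an infinite set $S_l$ whose vectors all lie in one box. Along a subsequence, these boxes converge to a point $s$.

Choose $n$ fitting intervals and two test intervals from $S_l$, with the test intervals in consecutive gaps. A threshold rule accepts the lower test score whenever it accepts the higher one. Passing to the limit gives $s(x,j)\ge s(x,j+1)$. With $s(x,-1)=1$ and $s(x,n+1)=0$, define $A^\circ$ by

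$$q(k\mid x)=s(x,k-1)-s(x,k).$$

Its acceptance probability is $s(x,j)$ when $j$ fitting scores lie below the test score.

Now cut $[0,1)$ into $T$ equal cells. Map them affinely and in order onto unit intervals indexed by $S_l$. A step law has bounded density. Thus, outside an event of probability $O(1/T)$, the scores occupy distinct cells that contain no breakpoint of the partition. Given these cells and all labels, the positions within cells are independent and uniform. The two rules then accept with conditional probabilities $s_{\mathbf a}(x,j)$ and $s(x,j)$. Take $T$ large, and take $l$ large along the subsequence. ∎

Increasing recodings preserve margins, independence and the absence of errors. Therefore $A^\circ$ inherits validity on the corresponding step laws. If $A$ is nontrivial, then also

$$q(0\mid0^n)<1.\tag{13}$$

### A.5 Necessary Margins

Let $Q=P_0$, under which the scores are uniform and the errors are independent with probability $\alpha$. Write $p(u)=\Pr(E=1\mid U=u)$, so that $R(t)=\int_0^t(p(u)-\alpha)\,du$ for uniform scores.

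*Proof of Theorem 3(i).* Put $w=\log n/(30n)$. It suffices to treat $\eta=\kappa w$. By Lemma 3, we need only rule out a rank rule that satisfies (13) and is valid on i.i.d. step laws.

Place $J=\lfloor(1-w)/(4w)\rfloor$ disjoint intervals $I_1,\dots,I_J$ of length $4w$ in $[w,1)$. Define a law $P^{(j)}$ with uniform scores by

$$p_j=\begin{cases}\alpha+\kappa&\text{on }[0,w)\text{ and the right half of }I_j,\\ \alpha-\kappa&\text{on the left half of }I_j,\\ \alpha&\text{elsewhere.}\end{cases}$$

Its risk curve $R_j$ has minimum $-\eta$ and is nonnegative outside $I_j$. It equals $\eta$ outside $V_j=[0,w)\cup I_j$.

Let $N_j$ count the fitting scores in $V_j$. Let $L_j$ be the likelihood ratio of the fitting sample under $P^{(j)}$ against $Q$. Then $0\le L_j\le(3/2)^{N_j}$. If $k\ge1$ and $N_j=0$, we have $L_j=1$ and $R_j(U_{(k)})=\eta$. At most one $R_j(U_{(k)})$ is negative. Thus, on $\{k\ge1\}$,

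$$\sum_jL_jR_j(U_{(k)})\ge\eta Y,\qquad Y=\sum_j\mathbf 1\{N_j=0\}-\max_j(3/2)^{N_j}.$$

The sum is zero on $\{k=0\}$. Under $Q$, the index $k$ is independent of the scores. Consequently,

$$\sum_j\mathcal R_{P^{(j)}}(A^\circ)\ge\eta\,Q(k\ge1)\,\mathbb E_QY.\tag{14}$$

Each $N_j$ is binomial with parameters $n$ and $5w\le1/2$. Hence $Q(N_j=0)\ge e^{-10nw}=n^{-1/3}$, and

$$\mathbb E_Q\max_j(3/2)^{N_j}\le\bigl(J\,\mathbb E_Q(9/4)^{N_1}\bigr)^{1/2}\le\sqrt J\,e^{25nw/8}=\sqrt J\,n^{5/48}.$$

So $\mathbb E_QY>0$ once $\sqrt J>n^{7/16}$. This holds for large $n$ because $J\asymp n/\log n$. By (13), $Q(k\ge1)>0$. Some risk in (14) is therefore positive, which contradicts validity. ∎

*Proof of Theorem 3(ii).* Put $u=4\eta/\kappa$. We first show that the retention under $Q$ satisfies

$$r_Q(A)\le12\exp\{-1/(800nu^2)\}.\tag{15}$$

This is trivial if $nu^2>1/30$. Assume otherwise, so that $u<1/2$.

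Define two laws with uniform scores. On the two halves of $[0,1]$, let $p_1-\alpha$ equal $(-2\eta,8\eta)$ and let $p_2-\alpha$ equal $(6\eta,-8\eta)$. Both laws have margin $\eta$. Their risk curves satisfy

$$\overline R(t):=\tfrac12\bigl(R_1(t)+R_2(t)\bigr)=\eta\min\{2t,1\},\qquad |R_1-R_2|\le4\overline R.$$

Let $L_1,L_2$ be their sample likelihood ratios against $Q$, and let $t$ be the output of $A$ clipped to $[0,1]$. Validity gives

$$0\ge\mathbb E_Q\bigl[L_1R_1(t)+L_2R_2(t)\bigr]\ge\mathbb E_Q\bigl[\overline R(t)\,(3\min_iL_i-\max_iL_i)\bigr].$$

Let $\Omega=\{\max_i|\log L_i|>1/5\}$. Outside $\Omega$, the last factor is at least $1$. It is always at least $-L_1-L_2$. Since $\eta t\le\overline R(t)\le\eta$,

$$r_Q(A)=\mathbb E_Qt\le\mathbb E_Q\bigl[(1+L_1+L_2)\mathbf 1_\Omega\bigr].\tag{16}$$

Each $\log L_i$ is a sum of $n$ independent terms $\log(1+X)$, where $|X|\le u$ and $\mathbb E_QX=0$. These terms lie in $[-2u,2u]$, and their $Q$-mean lies in $[-u^2,0]$. Either alternative law changes this mean by at most $2u^2$. Under each of the three laws, therefore, $|\mathbb E\log L_i|\le3nu^2\le1/10$. Hoeffding's inequality gives

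$$\Pr(|\log L_i|>1/5)\le2\exp\{-1/(800nu^2)\}.$$

Summing over two indices and three laws in (16) proves (15).

The sample likelihood ratio of $P_\Delta$ against $Q$ has second moment $\bigl(1+\Delta^2/(\alpha(1-\alpha))\bigr)^n$. Cauchy–Schwarz and $t^2\le t$ give

$$r_{P_\Delta}(A)^2\le\exp\left\{\frac{n\Delta^2}{\alpha(1-\alpha)}\right\}r_Q(A).$$

Together with (15), this proves the claim. ∎

*Proof of Corollary 2.* Take $K=\lfloor m\Delta^2/64\rfloor$. Then $1\le m\Delta^2/128\le K\le m/16$ and $4\tau\le\Delta$. Theorem 2 gives $\eta_K$-validity, with retention at least $r^\star/2$ whenever $\eta(P)\ge\Delta$. Substitution in (2) proves the upper bound.

Error-free laws have margin $\alpha$ and $r^\star=1$, so every eligible rule is nontrivial. Theorem 3(i) gives the term $\log n/n$. The law $P_\Delta$ has margin $\Delta$ and $r^\star=1$, so Theorem 3(ii) implies

$$\frac{\kappa^2}{12800\,n\eta^2}\le\log48+\frac{n\Delta^2}{\alpha(1-\alpha)}.$$

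Since $n\Delta^2\ge1$, this gives the term $1/(n\Delta)$. ∎

### A.6 Exchangeable Observations

*Proof of Theorem 4.* Write $N=n+1$ and $m'=\lfloor N/2\rfloor$.

**Upper bound.** Let $\widehat\lambda$ minimize the empirical risk $\widehat R$ of the first $m'$ observations, over their scores and $\bot$. Let $\widehat R'$ be the empirical risk of the last $m'$ observations, which include the test point. For a law with margin $\eta$, exchangeability and Lemma 1 give

$$\mathcal R=\mathbb E\widehat R'(\widehat\lambda)\le\mathbb E\min_\lambda\widehat R(\lambda)+4/\sqrt{m'}\le-\eta+4/\sqrt{m'}.$$

On every error-free i.i.d. law, the retention is $m'/(m'+1)$.

**Lower bound.** Draw $x_1,\dots,x_N$ independently from the Bernoulli distribution with mean $p=\alpha+1/N<1$. Put $C_k=\sum_{i\le k}(x_i-\alpha)$, and let $k^\star$ be its first minimizer over $0\le k\le N$. Give the first $k^\star$ labels sorted uniform scores in $[0,1/2)$. Give the others sorted uniform scores in $[1/2,1)$. Then shuffle the observations.

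The result is an exchangeable step law, and

$$R(1/2)=\frac1N\,\mathbb E\min_kC_k\le\frac1N\,\mathbb E\min\{C_N,0\}.$$

By the central limit theorem and the bounded second moments of $C_N/\sqrt N$, the right side is asymptotic to $-\sqrt{\alpha(1-\alpha)/(2\pi N)}$. The margin therefore exceeds $\frac13\sqrt{\alpha(1-\alpha)/n}$ for large $n$.

A rank rule's decision on the point of rank $i$ depends only on $i$, the other labels and its own randomization. It is thus independent of $x_i$, so $\mathcal R(A^\circ)=(p-\alpha)\,r(A^\circ)$. Under (13), the retention is positive, because with positive probability all labels are zero and the test score is the smallest. Hence $\mathcal R(A^\circ)>0$. Lemma 3 transfers this violation to every nontrivial threshold rule. ∎
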